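# Distributed Learning via Leaky Brackets

Claude

*Autonomous unpublished manuscript*

**Abstract.** When training data is spread over several machines, the main cost of learning is often communication. In the basic problem, $k$ parties hold examples from a domain of size $n$, labelled by a member of a class of VC dimension $d$, and must agree on a classifier that fits all of them. The standard protocols use $O(d\log^2 n)$ bits per party, while the lower bound is $\Omega(d\log (n/d))$. The second logarithm has been removed for two parties and geometric classes such as halfspaces, by means of small families of brackets. General VC classes have no such families.

We show that brackets which may fail on a small set are enough, provided that they are refined on a doubling schedule. This gives a deterministic protocol for every VC class, using $O(dL\log^5L)$ bits per party, where $L=\log(kn/d)$. For polynomially many parties, the communication complexity of learning is thus determined up to a power of $\log\log n$. The protocol tolerates label noise, and it solves Clique versus Independent Set on graphs of bounded VC dimension with $(\log n)^{1+o(1)}$ bits.

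## 1 Introduction

Data is often collected at many sites, and moving it is expensive. A site can fit its own examples without communicating, but the resulting classifier may be useless elsewhere, since different sites may see different parts of the domain. How many bits must the sites exchange to find one classifier that works for all of them?

The usual answer is boosting. In each of about $\log n$ rounds, the parties agree on a weak hypothesis, and then reweight their examples. Describing a hypothesis takes about $d\log n$ bits, so the total is about $d\log^2n$. The final answer, however, needs only $d\log n$ bits. To our knowledge, it has remained open whether the extra logarithm is necessary for general VC classes.

A natural way to save it is to describe each hypothesis only approximately, which takes $O(d)$ bits. Unfortunately, the few points on which a description is wrong may be exactly the examples that some party holds. For halfspaces this is repaired by sending a *bracket*, that is, a pair of approximations that lie below and above the hypothesis everywhere. This repair already fails in VC dimension two, where the number of brackets needed can grow without bound.

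#### Our Contributions

We show that every VC class can be learned with $d\log n\,(\log\log n)^{O(1)}$ bits per party when $k\le n^{O(1)}$ (Theorem 1). The protocol is deterministic, and its cost is optimal up to the $\log\log$ factors, even among randomised protocols (Theorem 4).

The protocol rests on two observations. First, $s$ rounds of reweighting change weights by a factor of at most $e^{O(s)}$. A bracket that fails on a set of mass $e^{-O(s)}$ can therefore be trusted for $s$ rounds, and it takes about $ds$ bits to describe. Second, an average of $s$ hypotheses is barely harder to bracket than a single one, so a whole block of rounds can share one such description. Each of the roughly $\log\log n$ dyadic block lengths then costs about $d\log n$ bits in total.

The argument solves a more general problem, in which the parties hold arbitrary convex sets of functions (Theorem 3). We use this to treat noisy labels, very large domains, and Clique versus Independent Set. All our results concern communication only. The protocol is not computationally efficient, and its output need not belong to the class.

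#### Related Work

*Distributed boosting* was developed in [BBFM12, DPSV12], and extended to noisy labels in [CBC16]. The work [KLMY19] studies a model in which sending an example has unit cost. Counted in bits, these protocols, like the halving algorithm, give bounds of order $d\log^2n$ per party.

*Containers and brackets* underlie the closest earlier result. Braverman, Kol, Moran and Saxena [BKMS21] learn halfspaces in $\mathbb R^d$ with $O(d\log d\log n)$ bits between two parties, and prove a nearly matching lower bound. Dutta, Ghosh and Moran [DGM22] refine this, and extend the underlying bracketing bounds to semi-algebraic classes. The method needs bracketing numbers that are bounded uniformly over measures, which fails for lines in finite projective planes [vH13, BKMS21]. Our bound needs no geometry, and is linear in the number of parties.

*Approximate brackets*, which a function may leave on a set of small mass, are defined for binary functions in [GAS20]. We use a real-valued version. Our count of these (Lemma 2) follows the separating-tree argument of Mendelson and Vershynin [MV03], with the choice of threshold due to Rudelson and Vershynin [RV06]. We claim no novelty for that argument, and include it to obtain the form we need.

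*Multiplicative weights* against best responses is a standard way to solve games [FS99], and processing time in dyadic blocks goes back to [BS80]. What is new here is the recursion of §3.2, which runs such a game on leaky descriptions of block averages.

## 2 Definitions and Formulations

The domain $\mathcal X$ has $n$ points, and $\mathcal H\subset\{0,1\}^{\mathcal X}$ has VC dimension $d\ge1$. Both are public. We write $\log$ for the base two logarithm.

### 2.1 Distributed Learning

There are $k\ge2$ parties, each joined by a private link to a coordinator who has no input. Party $i$ holds a sample $S_i\subset\mathcal X\times\{0,1\}$. The samples are *realisable* if some $h^*\in\mathcal H$ agrees with all of them.

A protocol *learns* $\mathcal H$ if, on realisable samples, the bits sent over each link determine one and the same function $h:\mathcal X\to\{0,1\}$, and $h$ agrees with every $S_i$. The *cost* is the worst-case number of bits, summed over all links. A party can play the coordinator, so our upper bounds also hold in the usual two-party model.

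### 2.2 Leaky Brackets

**Definition.** The bracket with centre $g:\mathcal X\to[0,1]$ and radius $\delta$ is $[g-\delta,g+\delta]$. Given a probability measure $\nu$, the *leakage* of a function $f$ from this bracket is $\nu(|f-g|>\delta)$. A $(\nu,\delta,\beta)$-*bracketing* of a class $K$ is a set $\mathcal N\subset K$ such that every $f\in K$ has leakage at most $\beta$ from some bracket with radius $\delta$ and centre in $\mathcal N$.

We will bracket averages of hypotheses, and so need a notion of complexity that is preserved by averaging.

**Definition.** A compact convex set $K\subset[0,1]^{\mathcal X}$ has *Rademacher dimension* at most $d\ge 1$ if, for all $m$ and all $x_1,\dots,x_m\in\mathcal X$,
$$\mathbb E\,\sup_{f\in K}\sum_{j=1}^m\sigma_jf(x_j)\le\sqrt{dm},$$
where the $\sigma_j$ are independent uniform signs.

For a binary class of VC dimension $d$, the expectation above is at most $C\sqrt{dm}$ for an absolute constant $C$. This is the standard consequence of Dudley's entropy and chaining bounds [Dud78]. Taking a convex hull does not change the supremum, so $\mathrm{conv}(\mathcal H)$ has Rademacher dimension $O(d)$.

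### 2.3 Learning as Agreement on a Bracket

Let $K=\mathrm{conv}(\mathcal H)$, and let $K_i$ consist of the $f\in K$ with $f(x)=y$ for all $(x,y)\in S_i$. These sets are convex, and all contain $h^*$.

Suppose that a single bracket with centre $g$ and radius less than $1/2$ contains some $f_i\in K_i$ for every $i$. Then rounding $g$ classifies every example correctly. Notice that the $f_i$ may differ from one another, and never need to be revealed. The parties need only agree on the bracket.

### 2.4 The Main Result

**Theorem 1.** *Let $n\ge2d$ and $L=\log(kn/d)$. Every class of VC dimension $d$ on $n$ points is learned by a deterministic $k$-party protocol of cost*
$$O\big(k\,d\,L\log^5L\big).$$
*The implied constant is absolute.*

The proof is in Appx. A.3.

## 3 The Protocol

### 3.1 Counting Leaky Brackets

Once leakage is allowed, every class of bounded dimension has small bracketings. What matters for us is that the exponent is nearly linear in $\log(1/\beta)$.

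**Lemma 2.** *Let $K$ have Rademacher dimension at most $d$. For every probability measure $\nu$ and all $\delta,\beta\in(0,1/3]$, there is a $(\nu,\delta,\beta)$-bracketing $\mathcal N$ of $K$ with*
$$\log|\mathcal N|=O\left(\frac d{\delta^2}\Big(\log\log\frac{16}\beta\Big)^2\log\frac1{\beta\delta}\right).$$

The proof is in Appx. A.1. We fix one such bracketing $\mathcal N(\nu,\delta,\beta)$ for every choice of parameters. To *send a $(\nu,\delta,\beta)$-bracket of $f$* is to send the index of a centre $\hat f\in\mathcal N(\nu,\delta,\beta)$ with $\nu(|f-\hat f|>\delta)\le\beta$. This is possible whenever both ends of a link know $\nu$.

### 3.2 The Recursion

Let party $i$ hold a nonempty closed convex set $K_i\subset K$. A *profile* is a tuple $(f_1,\dots,f_k,g)$, where $f_i\in K_i$ is known to party $i$ and $g\in K$ is known to the coordinator. Its *discrepancy* is the function on $\Omega=[k]\times\mathcal X\times\{\pm1\}$ given by
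$$D(i,x,\sigma)=\sigma\,\big(f_i(x)-g(x)\big)\in[-1,1].$$

The procedure $\mathsf{Run}(\ell,\pi)$ produces a profile. Here $\pi$ is a distribution on $\Omega$ that gives every party positive mass. The coordinator knows $\pi$, while party $i$ knows only the conditional distribution $\pi(\cdot\mid i)$. We write $\nu_i$ for the law of $x$ given $i$. The parameters $\eta,\delta\in(0,1/3]$ are fixed throughout.

**$\mathsf{Run}(0,\pi)$** involves no communication. Party $i$ picks $f_i\in K_i$ to minimise $\mathbb E_\pi[\sigma f_i(x)\mid i]$. The coordinator picks $g\in K$ to maximise $\mathbb E_\pi[\sigma g(x)]$.

**$\mathsf{Run}(\ell+1,\pi)$** sets $s=2^\ell$ and $\beta_\ell=\frac\delta2e^{-2s}$, and proceeds as follows.

1. Call $\mathsf{Run}(\ell,\pi)$, obtaining $(f_1',\dots,f_k',g')$.
2. On each link $i$, the party sends a $(\nu_i,\delta,\beta_\ell)$-bracket of $f'_i$, and the coordinator sends a $(\nu_i,\delta,\beta_\ell)$-bracket of $g'$. Call the centres $\hat f_i$ and $\hat g_i$.
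3. Put $\hat D(i,x,\sigma)=\sigma(\hat f_i(x)-\hat g_i(x))$, and define
$$\pi'=\pi\,e^{\eta s\hat D}/Z,\qquad Z=\mathbb E_\pi\, e^{\eta s\hat D}.$$
4. Call $\mathsf{Run}(\ell,\pi')$, obtaining $(f_1'',\dots,f_k'',g'')$.
5. Return $f_i=(f_i'+f_i'')/2$ and $g=(g'+g'')/2$.

Step 4 is legitimate, since the coordinator can compute $\pi'$, and party $i$ can compute $\pi'(\cdot\mid i)$ from $\pi(\cdot\mid i)$, $\hat f_i$ and $\hat g_i$. Step 5 returns a profile by convexity.

Notice that $\pi'$ ignores all the coarser brackets exchanged inside step 1. A point that was misrepresented there regains roughly its proper weight, unless it also leaks from the finer brackets of step 2.

**Theorem 3.** *Fix $\alpha\in(0,1)$. Let $K$ have Rademacher dimension at most $d$, let $\mu$ be a public probability measure on $\mathcal X$, and let $\varepsilon\in(0,1/4]$ and $L=\log(1/\varepsilon)$. There is a deterministic protocol that sends $O_\alpha(dL\log^5L)$ bits on each link, whatever nonempty closed convex sets $K_i\subset K$ the parties hold. It ends with a function $\hat g\in K$, determined by the transcript of each link, and with party $i$ holding some $f_i\in K_i$. If $\bigcap_iK_i\ne\emptyset$, then*
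$$\frac1k\sum_{i=1}^k\mu\big(|f_i-\hat g|>\alpha\big)\le\varepsilon .$$

The proof, in Appx. A.2, bounds an exponential moment of the discrepancy by induction on $\ell$.

## 4 Lower Bounds and Consequences

The statements in this section are proved in Appx. A.4 and A.5.

### 4.1 Lower Bounds

A *partial* class is one whose members may be undefined at some points [AHHM21]. A sample is then realisable if some member is defined and correct on all of it. Shattering is defined in the same way.

**Theorem 4.**

*(i) For all $n\ge2d$, some class of VC dimension $d$ on $n$ points requires cost at least $\frac{k-1}3\,(d\log(n/d)-3)$. This holds even for randomised protocols that succeed with probability $2/3$.*

*(ii) For infinitely many $n$, some partial class of VC dimension one on $n$ points requires deterministic two-party cost $\log^2n/(\log\log n)^{O(1)}$.*

Part (i) is the usual counting bound. It shows that Theorem 1 is tight up to a factor $O(\log^5L)$ whenever $k\le(n/d)^{O(1)}$. Part (ii) is a direct consequence of [GPW18]. Since boosting also applies to partial classes, it shows that the saving in Theorem 1 must come from a property that boosting does not use. In our proof, that property is Lemma 2.

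### 4.2 Noisy Labels and Large Domains

Theorem 3 allows any convex sets and any public measure. Each of these freedoms gives an extension.

**Corollary 5.** *Let $\mathcal H$ have VC dimension $d$.*

*(i) Suppose that party $i$ knows a number $E_i$, and that some $h^*\in\mathcal H$ errs on at most $E_i$ examples of $S_i$ for every $i$. Then the parties can agree on a classifier that errs on at most $3E_i$ examples of each $S_i$. The cost is $O(kdL\log^5L)$ with $L=\log(kn)$.*

*(ii) Let $\varepsilon,\zeta\in(0,1/2]$ and $\kappa\ge1$. Suppose that party $i$ samples from a distribution $\mu_i\le\kappa\mu$, where $\mu$ is public, with labels given by a common $h^*\in\mathcal H$. With $O((d\log\frac1\varepsilon+\log\frac k\zeta)/\varepsilon)$ examples each, the parties can agree on a classifier that, with probability $1-\zeta$, has error at most $4\varepsilon$ under every $\mu_i$. The cost is $O(kdL\log^5L)$ with $L=\log(k\kappa/\varepsilon)$, independently of $n$.*

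### 4.3 Clique versus Independent Set

In this problem a graph on $n$ vertices is public. Alice holds a clique, Bob holds an independent set, and they must decide whether the two intersect. Yannakakis [Yan91] gave a protocol of cost $O(\log^2n)$, which is nearly optimal for general graphs [GPW18]. The VC dimension of a graph is that of its family of neighbourhoods.

**Corollary 6.** *On graphs of VC dimension $d\ge1$, Clique versus Independent Set has deterministic communication complexity $O(d\log n\,(\log\log n)^5)$.*

## 5 Directions for Future Work

*The remaining factor*: We do not know whether the cost can be brought down to $O(d\log(n/d))$ per party. Of our five factors of $\log L$, one counts the levels of the recursion, two pay for the accuracy needed at each level, and two come from Lemma 2.

*Broadcast models*: The factor $k$ is necessary on private links, because every party must receive the answer. On a shared blackboard this argument does not apply, and a cost close to $(d+k)\log n$ may be possible.

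*Computation*: The protocol searches exponentially large bracketings. Can a similar cost be attained in polynomial time, given an optimisation oracle for the class?

## Appendix A: Deferred Proofs

### A.1 Proof of Lemma 2

Call a finite set $\mathcal A\subset K$ *separated* if $\nu(|f-f'|>\delta)>\beta$ for all distinct $f,f'\in\mathcal A$. We bound $M=|\mathcal A|$ for every separated set. This suffices, because a separated set of maximum size is a $(\nu,\delta,\beta)$-bracketing. Assume that $M\ge2$, and set
$$r=\Big\lceil\log\log\frac{16}\beta\Big\rceil,\qquad\gamma=\frac\delta{2r},\qquad\Gamma=\tfrac\gamma2\mathbb Z\cap[0,1].$$
Note that $|\Gamma|\le3/\gamma$.

*Sampling.* Draw $m=\lceil16\ln(M)/\beta\rceil\le18\ln(M)/\beta$ independent points from $\nu$. By the Chernoff bound, a fixed pair from $\mathcal A$ differs by more than $\delta$ at fewer than $\beta m/2$ of these points with probability at most $e^{-\beta m/8}\le M^{-2}$. By the union bound, we may fix $x_1,\dots,x_m$ such that every pair differs by more than $\delta$ on at least a $\beta/2$ fraction of them.

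We use the following claim, which is proved at the end of this subsection.

**Claim 7.** *For every $\mathcal B\subset\mathcal A$ with $|\mathcal B|\ge2$, there are $j\in[m]$, $\theta\in\Gamma$ and nonempty sets $\mathcal B_-,\mathcal B_+\subset\mathcal B$ such that $f(x_j)\le\theta-\gamma/4$ on $\mathcal B_-$, $f(x_j)\ge\theta+\gamma/4$ on $\mathcal B_+$, and*
$$\sqrt{|\mathcal B_-|}+\sqrt{|\mathcal B_+|}\ge\sqrt{|\mathcal B|}.$$

*Many patterns are shattered.* A *pattern* is a set $I\subset[m]$ together with levels $(\theta_a)_{a\in I}\in\Gamma^I$. A set $\mathcal B$ *shatters* the pattern if, for every $\sigma\in\{\pm1\}^I$, some $f\in\mathcal B$ satisfies $\sigma_a(f(x_a)-\theta_a)\ge\gamma/4$ for all $a\in I$. Let $\mathrm{sh}(\mathcal B)$ be the number of patterns that $\mathcal B$ shatters.

We show by induction that $\mathrm{sh}(\mathcal B)\ge\sqrt{|\mathcal B|}$ for all nonempty $\mathcal B\subset\mathcal A$. A singleton shatters the empty pattern. For larger $\mathcal B$, take $j,\theta,\mathcal B_\pm$ from Claim 7.

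Every pattern shattered by $\mathcal B_-$ or by $\mathcal B_+$ is shattered by $\mathcal B$. A pattern shattered by both cannot involve $j$, since its level there would have to be both smaller and larger than $\theta$. Adjoining $j$ with level $\theta$ turns it into a pattern that is shattered by $\mathcal B$, but by neither $\mathcal B_-$ nor $\mathcal B_+$. This map is injective, so
$$\mathrm{sh}(\mathcal B)\ge\mathrm{sh}(\mathcal B_-)+\mathrm{sh}(\mathcal B_+)\ge\sqrt{|\mathcal B|}.$$

*Shattered patterns are short.* If $\mathcal A$ shatters a pattern on $I$, then
$$\frac{\gamma|I|}4\le\mathbb E\sup_{f\in K}\sum_{a\in I}\sigma_a(f(x_a)-\theta_a)\le\sqrt{d|I|}.$$
Hence $|I|\le v:=16d/\gamma^2$. Counting the patterns of this size gives
$$\sqrt M\le\sum_{t\le v}\frac{(m|\Gamma|)^t}{t!}\le\Big(e\max\Big\{1,\frac{m|\Gamma|}v\Big\}\Big)^v .$$

Let $y=\ln(M)/v$, so that $m|\Gamma|/v\le54y/(\beta\gamma)$. If $y\ge1$, taking logarithms gives
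$$y\le2+2\ln y+2\ln\frac{54}{\beta\gamma}.$$
Since $2\ln y\le y/2+1$, we get $y\le6+4\ln\frac{54}{\beta\gamma}$, which also holds when $y<1$. Thus $y=O(\log\frac1{\beta\delta})$. The lemma follows from $\ln M=vy$ and $v=64dr^2/\delta^2$. ∎

*Proof of Claim 7.* Let $f,f'$ be independent uniform members of $\mathcal B$. They are distinct with probability at least $1/2$. Averaging over the sample, some $j$ has
$$\Pr\big(|f(x_j)-f'(x_j)|>\delta\big)\ge\beta/4.$$
Let $Y=f(x_j)$, and let $z$ be a median of $Y$. Then $\Pr(|Y-z|>\delta/2)\ge\beta/8$, so one of the two tails has probability at least $\beta/16$. The two cases are symmetric, and we treat $\Pr(Y>z+\delta/2)\ge\beta/16$.

Put $q_t=\Pr(Y>z+t\gamma)$ for $0\le t\le r$. Then $q_0\le1/2$ and $q_r\ge\beta/16$. If $q_{t+1}<q_t^2$ held for all $t<r$, we would have $q_r<2^{-2^r}\le\beta/16$. So $q_{t+1}\ge q_t^2$ for some $t<r$. Take
$$\mathcal B_-=\{f\in\mathcal B:f(x_j)\le z+t\gamma\},\qquad\mathcal B_+=\{f\in\mathcal B:f(x_j)>z+(t+1)\gamma\}.$$
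Both sets are nonempty, and
$$\frac{\sqrt{|\mathcal B_-|}+\sqrt{|\mathcal B_+|}}{\sqrt{|\mathcal B|}}=\sqrt{1-q_t}+\sqrt{q_{t+1}}\ge(1-q_t)+q_t=1.$$
Finally, the interval $z+t\gamma+[\gamma/4,3\gamma/4]$ lies in $[0,1]$ and has length $\gamma/2$, so it contains a point $\theta\in\Gamma$. ∎

### A.2 Proof of Theorem 3

Set $\eta=\alpha/3$. Let $T=2^J$ be the smallest power of two with $T\ge\eta^{-2}\ln(3/\varepsilon)$, and set $\delta=\eta^2/(6J)$. Then $T=O_\alpha(L)$ and $1\le J=O_\alpha(\log L)$.

Let $\pi_0$ be the product of the uniform distribution on $[k]$, the measure $\mu$, and a uniform sign. The protocol calls $\mathsf{Run}(J,\pi_0)$, obtaining $(f_1,\dots,f_k,g)$. The coordinator then sends the same $(\mu,\eta,e^{-T})$-bracket of $g$ on every link. Its centre is $\hat g$.

*Cost.* For $0\le\ell<J$, step 2 is executed with leakage $\beta_\ell$ exactly $2^{J-\ell-1}$ times. We have
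$$\delta^{-2}=O_\alpha(J^2),\qquad\log\log\frac{16}{\beta_\ell}=O_\alpha(J),\qquad\log\frac1{\beta_\ell\delta}=O_\alpha\big(2^\ell+\log(2J)\big).$$
By Lemma 2, the number of bits sent on each link during the recursion is
$$\sum_{\ell<J}2^{J-\ell}\cdot O_\alpha\Big(dJ^4\big(2^\ell+\log(2J)\big)\Big)=O_\alpha(dTJ^5).$$
The final bracket adds $O_\alpha(dTJ^2)$ bits. None of this requires the $K_i$ to intersect.

*Correctness.* Suppose that $f^*\in\bigcap_iK_i$. We use the following lemma, which is proved below.

**Lemma 8.** *For every $\ell$ and $\pi$, the discrepancy $D$ of the profile returned by $\mathsf{Run}(\ell,\pi)$ satisfies*
$$\mathbb E_\pi\exp(\eta2^\ell D)\le\exp(\rho_\ell2^\ell),\qquad\text{where }\rho_\ell=\eta^2/2+3\delta\ell .$$

Since $\rho_J=\eta^2$, Markov's inequality gives
$$\pi_0(D>2\eta)\le e^{\eta^2T-2\eta^2T}=e^{-\eta^2T}.$$
If $|f_i(x)-g(x)|>2\eta$, then $D(i,x,\sigma)>2\eta$ for one of the two signs. Therefore
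$$\frac1k\sum_i\mu(|f_i-g|>2\eta)\le2e^{-\eta^2T}.$$
We also have $\mu(|g-\hat g|>\eta)\le e^{-T}$. Together these give
$$\frac1k\sum_i\mu(|f_i-\hat g|>3\eta)\le3e^{-\eta^2T}\le\varepsilon.\qquad∎$$

*Proof of Lemma 8.* We induct on $\ell$, for all $\pi$ at once.

For $\ell=0$, every party and the coordinator could have picked $f^*$. By their choices,
$$\mathbb E_\pi D=\sum_i\pi(i)\,\mathbb E_\pi[\sigma f_i(x)\mid i]-\mathbb E_\pi[\sigma g(x)]\le\mathbb E_\pi[\sigma f^*(x)]-\mathbb E_\pi[\sigma f^*(x)]=0.$$
As $D\in[-1,1]$, Hoeffding's lemma gives $\mathbb E_\pi e^{\eta D}\le e^{\eta^2/2}$.

Now consider $\mathsf{Run}(\ell+1,\pi)$. Put $s=2^\ell$ and $u=e^{\rho_\ell s}\ge1$. Let $D'$ and $D''$ be the discrepancies from steps 1 and 4, so that $D=(D'+D'')/2$. By induction,
$$\mathbb E_\pi e^{\eta sD'}\le u,\qquad\mathbb E_{\pi'}e^{\eta sD''}\le u.$$

Let $G=\{|D'-\hat D|\le2\delta\}\subset\Omega$. Conditionally on $i$, each of the two brackets of step 2 has leakage at most $\beta_\ell$. Hence
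$$\pi(G^c)\le2\beta_\ell=\delta e^{-2s}.$$
It follows that a function bounded by $e^{2s}$ has $\pi$-integral at most $\delta$ over $G^c$. We will also use that $w+\delta\le we^{\delta s}$ for $w\ge1$.

We first bound the normaliser. Splitting over $G$ and $G^c$,
$$Z=\mathbb E_\pi e^{\eta s\hat D}\le e^{2\delta s}\,\mathbb E_\pi e^{\eta sD'}+\delta\le e^{2\delta s}u+\delta\le e^{3\delta s}u .$$
Splitting in the same way, and using the definition of $\pi'$,
$$\begin{aligned}\mathbb E_\pi e^{2\eta sD}=\mathbb E_\pi\big[e^{\eta sD'}e^{\eta sD''}\big]&\le e^{2\delta s}\,\mathbb E_\pi\big[e^{\eta s\hat D}e^{\eta sD''}\big]+\delta\\&=e^{2\delta s}Z\,\mathbb E_{\pi'}e^{\eta sD''}+\delta\\&\le e^{5\delta s}u^2+\delta\;\le\;e^{6\delta s}u^2 .\end{aligned}$$
The last quantity is $\exp((\rho_\ell+3\delta)\,2s)=\exp(\rho_{\ell+1}2^{\ell+1})$. ∎

### A.3 Proof of Theorem 1

Apply Theorem 3 to the sets $K$ and $K_i$ of §2.3, with $\mu$ uniform, $\alpha=1/6$ and $\varepsilon=d/(kn)$. There are then at most $d$ pairs $(i,x)$ with $|f_i(x)-\hat g(x)|>1/6$.

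Let $h=\mathbf 1\{\hat g\ge1/2\}$. If $h$ errs on $(x,y)\in S_i$, then $|\hat g(x)-y|\ge1/2$ while $f_i(x)=y$, so $(i,x)$ is one of these pairs. Thus at most $d$ points are misclassified in all.

Each party sends its set of misclassified points, and the coordinator returns their union to everyone. A set of at most $d$ points takes $O(d\log(en/d))$ bits to describe. Since $h\ne h^*$ throughout the union, flipping $h$ there gives a classifier that agrees with every sample. ∎

### A.4 Proof of Theorem 4

*Proof of (i).* Take $d$ disjoint ordered blocks of $\lfloor n/d\rfloor$ points. Let $\mathcal H$ consist of the functions that are a threshold on each block and vanish elsewhere. This class has VC dimension $d$, and $|\mathcal H|=(\lfloor n/d\rfloor+1)^d\ge(n/d)^d$.

Give party 1 the whole domain, labelled by a uniformly random $h\in\mathcal H$, and give the other parties nothing. Fix the protocol's coins so that it succeeds for at least $2/3$ of the $h$. On any link $i\ge2$, distinct successful $h$ must produce distinct transcripts.

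Fewer than $|\mathcal H|/4$ strings have length at most $\log|\mathcal H|-3$. So the link carries more than this many bits with probability at least $2/3-1/4>1/3$. Summing expectations over the $k-1$ links proves the bound. ∎

*Proof of (ii).* By [GPW18], for infinitely many $n$ there is an $n$-vertex graph on which Clique versus Independent Set has deterministic complexity $\log^2n/(\log\log n)^{O(1)}$.

For each clique $Q$ and each independent set $I$ disjoint from it, take the partial function that is $1$ on $Q$, $0$ on $I$, and undefined elsewhere. Two vertices can be labelled $(1,1)$ only if they are adjacent, and $(0,0)$ only if they are not. So this class has VC dimension one.

Alice labels her clique $1$, and Bob labels his independent set $0$. They run a learning protocol with Alice as the coordinator, and abort if it exceeds its cost bound. With two further bits, they check the classifier determined by Bob's link against both samples. They obtain a consistent classifier exactly when their sets are disjoint. ∎

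### A.5 Proofs of the Corollaries

*Proof of Corollary 5.* In both parts, take $K=\mathrm{conv}(\mathcal H)$ and $\alpha=1/6$, and output $h=\mathbf 1\{\hat g\ge1/2\}$. If $h(x)\ne y$, then
$$|f_i(x)-y|\ge1/3\qquad\text{or}\qquad|f_i(x)-\hat g(x)|>1/6.\tag{1}$$

For (i), let
$$K_i=\Big\{f\in K:\sum_{(x,y)\in S_i}|f(x)-y|\le E_i\Big\}.$$
These sets are closed and convex, and contain $h^*$. Apply Theorem 3 with $\mu$ uniform and error parameter $1/(2kn)$. The second case of (1) then never occurs. The first occurs for at most $3E_i$ examples of $S_i$.

For (ii), let $K_i$ be as in §2.3. At the stated sample size, with probability $1-\zeta$, for every $i$ each hypothesis consistent with $S_i$ has $\mu_i$-error at most $\varepsilon$ [BEHW89]. A member of $K_i$ is an average of such hypotheses, so $\mathbb E_{\mu_i}|f_i-h^*|\le\varepsilon$. The first case of (1), with $y=h^*(x)$, therefore has $\mu_i$-probability at most $3\varepsilon$.

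Apply Theorem 3 with error parameter $\varepsilon/(k\kappa)$. The second case of (1) then has $\mu$-mass at most $\varepsilon/\kappa$ for each $i$, and hence $\mu_i$-mass at most $\varepsilon$. ∎

*Proof of Corollary 6.* Let $K^\circ$ and $K^\bullet$ be the convex hulls of the indicators of open and of closed neighbourhoods. The first has Rademacher dimension $O(d)$. So does the second, since a closed neighbourhood adds a singleton to an open one, and singletons form a class of VC dimension one.

Let $Q$ be Alice's clique and $I$ Bob's independent set. We may assume that both are nonempty. Suppose that they are disjoint. Following [BLT14], we apply the minimax theorem to the adjacency matrix between $Q$ and $I$. One of two cases holds.

- Some distribution on $Q$ gives mass at most $1/2$ to the neighbours of each vertex of $I$. Averaging closed neighbourhoods under it gives $f\in K^\bullet$ with $f=1$ on $Q$ and $f\le1/2$ on $I$.
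- Some distribution on $I$ gives mass at least $1/2$ to the neighbours of each vertex of $Q$. Averaging open neighbourhoods under it gives $f\in K^\circ$ with $f\ge1/2$ on $Q$ and $f=0$ on $I$.

In each case, the conditions on $Q$ and on $I$ define closed convex sets known to Alice and to Bob respectively. The parties run Theorem 3 once for each case, with $\mu$ uniform, $\alpha=1/5$ and $\varepsilon=1/(4n)$, so that no point leaks when the two convex sets intersect. They skip a case if either reports an empty set.

They threshold $\hat g$ at $3/4$ in the first run and at $1/4$ in the second, and check whether the resulting set contains $Q$ and avoids $I$. If $Q\cap I=\emptyset$, at least one check succeeds. If $Q\cap I\neq\emptyset$, neither can. The cost bound of Theorem 3 holds in both situations. ∎
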